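\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\MI}{\mathsf{M}_{\mathrm{I}}}
\newcommand{\MII}{\mathsf{M}_{\mathrm{II}}}
\newcommand{\Hn}{\mathsf{H}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{On the Sum-Rate Gain of Exhaustive Message Splitting in $K$-Receiver Broadcast Channels: Exact Factors and the Number of Layers Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Marton's coding for $K$-receiver discrete memoryless broadcast channels (DM-BCs) with private messages. Exhaustive message splitting uses one layer for each of the $2^K-1$ nonempty sets of receivers. We determine how much these layers can add to the single-letter sum rate. The supremum of the gain over all channels is exactly the factor $\Hn_K=1+\frac12+\dots+\frac1K$ relative to Marton's coding without splitting, and exactly $\Hn_{K-1}$ relative to two-level Marton's coding. Both factors are approached on an explicit class of channels whose capacity region is attained by exhaustive splitting. On some of these channels, omitting any one common layer loses sum rate. We also study the worst-case loss factor, as $K\to\infty$, when only $L$ common layers are allowed and are chosen to suit the channel. It is $\Theta(\log K)$ for polynomial $L$. It tends to $\lceil1/\alpha\rceil$ if $\ln L=K^{\alpha+o(1)}$, where $0<\alpha<1$ and $1/\alpha$ is not an integer. It is at least $2-o(1)$ whenever $L=2^{o(K)}$. Finally, for every $K\ge3$ we give a channel on which the closed-form region stated for exhaustive splitting in the preprint of Tang, Xie and Wu exceeds the capacity region.
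\end{abstract}

\section{Introduction}

The standard inner bounds for the broadcast channel of Cover~\cite{Cover} combine superposition coding with Marton's binning~\cite{Marton,nit}. With two receivers there is one common layer, the cloud center. Gohari, El Gamal and Anantharam~\cite{GEA} showed that removing it can shrink Marton's region. With $K$ receivers, any set of receivers can have a layer of its own. Padakandla and Pradhan~\cite{PP} described the resulting region for $K=3$. Tang, Xie and Wu~\cite{TXW} developed it for general $K$ under the name \emph{exhaustive message splitting}, and Romero and Varanasi~\cite{RV} gave a framework for arbitrary families of layers. These regions are not the capacity region in general, for three receivers~\cite{PP} or even for two~\cite{HLL}.

Exhaustive splitting has $2^K-1$ codebooks, while two-level Marton's coding has $K+1$. The authors of~\cite{TXW} leave it to future work to exhibit channels on which the larger scheme is strictly better. Three questions lie behind that task. How much can the additional layers gain? Is each of them ever needed to reach capacity? Can a small, well-chosen family of layers do almost as well?

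In this paper, we answer these questions for the sum rate of the single-letter bounds. The largest gain is a harmonic number, so it is unbounded but only logarithmic in $K$. For $K=2$ this says that the cloud center is worth a factor of at most $3/2$, and that $3/2$ is sharp. There are channels on which the scheme attains capacity only if every common layer is present. Polynomially many layers still lose a factor of order $\log K$ in the worst case, and exponentially many are needed to bring that factor below any constant less than $2$.

There are two main difficulties. The first is to compare schemes on an arbitrary channel with arbitrarily dependent auxiliary random variables (RVs). We serve a random subset of the receivers and move the layers that too many of them share into the time-sharing variable. The second is to bound a restricted scheme over all choices of auxiliaries, without cardinality bounds. We construct channels whose links are large but rarely observed, so that binning is of almost no use. A \emph{pattern lemma} then reduces the optimization to a finite problem on the subsets of $\{1,\dots,K\}$.

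The closest result in spirit is due to Chan, Wang and Jafar~\cite{CWJ}. They proposed the study of extremal gains, and found a $\Theta(\log K)$ gain in generalized degrees of freedom from transmitter cooperation over treating interference as noise, in a regime of Gaussian networks. Our comparison is between coding schemes on the same channel, covers all DM-BCs, and is exact for each $K$. Our channels modify the combination network (see~\cite[Sec.~IV-C]{RV}). The random choice of receivers is related to the logarithmic approximation for unique coverage~\cite{DFHS}, and we count along random chains as Lubell did~\cite{Lubell}.

\subsection{Notations}
Let $K\ge2$ and $\K\triangleq\{1,\dots,K\}$, and let $\A$ be the collection of nonempty subsets of $\K$. For $G\subseteq\A$ we write $U(G)\triangleq(U_S:S\in G)$ for RVs and $f(G)\triangleq\sum_{S\in G}f_S$ for numbers. Adding or removing one element of a set is written $T+k$ or $T-k$. Let $\Hn_n\triangleq\sum_{i=1}^n1/i$. All RVs have finite alphabets, and $\log$ has base $2$.

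\section{Channel Model}\label{sec:model}

A DM-BC $W$ is a transition pmf $p(y_1,\dots,y_K|x)$. The transmitter has independent uniform messages $M_k\in[1:2^{nR_k}]$, and receiver $k$ must recover $M_k$ from $Y_k^n$. The capacity region is the closure of the set of rates attainable with vanishing average error probability. Suprema of ratios are taken over channels in which some receiver has positive capacity.

Our examples are the following \emph{nested-interference channels} $W_{c,\lambda}$. Fix weights $c_S\ge0$, $S\in\A$, with total $C\triangleq c(\A)>0$. Fix an integer $\lambda\ge C$ and put $\ell_S\triangleq\lambda^{|S|}$. The input is $X=(X_S:S\in\A)$ with $X_S\in\{0,1\}^{\ell_S}$. Define, with arithmetic modulo $2$,
\begin{equation}\label{eq:channel}
Z_S\triangleq X_S+\Gamma_S\cdot(X_{S'}:S'\supsetneq S),
\end{equation}
where $\Gamma_S$ is a uniformly random binary matrix with $\ell_S$ rows. In each channel use at most one \emph{link} $S$ is selected, link $S$ with probability $c_S/\ell_S$. The receivers in the selected set observe $(S,\Gamma_S,Z_S)$, and all others observe an erasure. The selection and the matrices are drawn afresh in each use, independently of each other and of the input.

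\section{Preliminary}\label{sec:pre}

A \emph{layer family} is a collection $\F\subseteq\A$ containing all singletons. Its other members are its \emph{common layers}. For $S\in\F$ and $T\subseteq\K$ let
\[
S^+\triangleq\{S'\in\F:S'\supsetneq S\},\qquad
\F_T\triangleq\{S\in\F:S\cap T\ne\emptyset\},\qquad \F_k\triangleq\F_{\{k\}}.
\]
A collection $G\subseteq\F$ is an \emph{up-set} if $S^+\subseteq G$ for all $S\in G$. Fix a total order $\prec$ on $\F$ in which larger sets come first. Then $\F^{\prec B}\triangleq\{S:S\prec B\}$ is an up-set.

The region $\mathcal R_\F(W)$ consists of the rates $R_k=\sum_{S\in\F_k}R_{k,S}$, with $R_{k,S}\ge0$, for which there are a pmf $p(q,u(\F),x)$ and binning rates $r_S\ge0$ such that, with $\bar R_S\triangleq\sum_{k\in S}R_{k,S}$,
\begin{align}
r(G)&\ge\sum_{S\in G}H(U_S|U(S^+),Q)-H(U(G)|Q),\label{eq:cover}\\
\sum_{S\in\F_k\setminus A}(\bar R_S+r_S)&\le\sum_{S\in\F_k\setminus A}H(U_S|U(S^+),Q)-H(U(\F_k)|U(A),Y_k,Q)\label{eq:pack}
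\end{align}
for all up-sets $G$, all $k$ and all up-sets $A\subseteq\F_k$. Here \eqref{eq:cover} is the covering condition of~\cite[Lemma~1]{RV} and \eqref{eq:pack} is the packing condition of~\cite{TXW}. For $K=3$ and $\F=\A$ this is the system of~\cite[Sec.~II-D]{PP}, written with weak inequalities. The level-by-level covering conditions of~\cite{TXW} imply \eqref{eq:cover}, so $\mathcal R_\A$ contains the region of that scheme before the elimination of rates.

Let $\M_\F(W)$ be the supremum of $\sum_kR_k$ over $\mathcal R_\F(W)$. Exhaustive splitting is $\F=\A$. We write $\MI$ when $\F$ has no common layer, and $\MII$ when its only common layer is $\K$.

We describe $\M_\F$ in the variables of random binning (cf.~\cite{YAG}). A \emph{profile} on $\F$ is a pmf $p(q,u(\F),x)$ together with real numbers $f_S$ such that
\begin{equation}\label{eq:prof}
f(\F_k\setminus A)\ge H(U(\F_k)|U(A),Y_k,Q)\quad\text{for all $k$ and all up-sets }A\subseteq\F_k.
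\end{equation}
We denote a profile by its function $h(G)\triangleq H(U(G)|Q)-f(G)$. This function is submodular, and \eqref{eq:prof} is equivalent to
\begin{equation}\label{eq:prof2}
h(\F_k)-h(A)\le I(U(\F_k);Y_k|U(A),Q).
\end{equation}
The profile is \emph{nonnegative} if $h\ge0$ on all up-sets. In that case
\[
\hat h(G)\triangleq\min\{h(G'):G'\supseteq G,\ G'\text{ an up-set}\}
\]
is nondecreasing, with $\hat h(\emptyset)=0$ and $\hat h(\F)=h(\F)$. It is submodular because up-sets are closed under union and intersection. We use the following \emph{greedy property}, which is immediate from submodularity. If $g$ is submodular, $g(\emptyset)=0$, and $x_S$ are the increments of $g$ along an ordering of $G$, then $x(G)=g(G)$ and $x(G')\le g(G')$ for all $G'\subseteq G$.

\begin{lem}[Freezing and Merging]\label{lem:merge}
Let $h$ be a profile on $\F$, let $G$ be an up-set, and let $T\subseteq\K$. Let $\F'$ be a layer family containing $S\cap T$ for every $S\in\F_T\setminus G$. Then there is a profile on $\F'$ with
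\[
h'(A)=h(G\cup A^*)-h(G),\qquad A^*\triangleq\{S\in\F_T\setminus G:S\cap T\in A\}.
\]
In particular, $h'(\F')=h(G\cup\F_T)-h(G)$.
\end{lem}
\begin{proof}
Put $Q'=(Q,U(G))$, $U'_B=U(\{B\}^*)$ and $f'_B=f(\{B\}^*)$. This gives the stated $h'$. For $k\notin T$ both sides of \eqref{eq:prof} vanish. For $k\in T$ and an up-set $A\subseteq\F'_k$, the collection $\tilde A=(G\cap\F_k)\cup A^*$ is an up-set contained in $\F_k$. Hence
\[
f'(\F'_k\setminus A)=f(\F_k\setminus\tilde A)\ge H(U(\F_k)|U(\tilde A),Y_k,Q)\ge H(U'(\F'_k)|U'(A),Y_k,Q').\qedhere
\]
\end{proof}

\begin{lem}\label{lem:normal}
$\M_\F$ is the supremum of $h(\F)$ over all profiles on $\F$, and also over all nonnegative ones.
\end{lem}
\begin{proof}
This is proved in Appendix~\ref{app:normal}.
\end{proof}

Minimizing $f(\F)$ subject to \eqref{eq:prof} recovers the familiar expressions
\begin{align}
\MI&=\sup\Big[H(U_1,\dots,U_K|Q)-\sum_kH(U_k|Y_k,Q)\Big],\label{eq:MI}\\
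\MII&=\sup\Big[\min_kI(U_\K;Y_k|Q)+H(U_1,\dots,U_K|U_\K,Q)-\sum_kH(U_k|U_\K,Y_k,Q)\Big].\label{eq:MII}
\end{align}
Our last tool is a Shannon-entropy form of the leftover hash lemma~\cite{ILL}.

\begin{lem}\label{lem:hash}
Let $\Gamma$ be a random map into $\{0,1\}^\ell$, independent of $(X,V)$, with $P\{\Gamma(x)=\Gamma(x')\}\le2^{-\ell}$ for $x\ne x'$. Let $Z=\Gamma(X)$. Then
\begin{equation}\label{eq:hash}
0\le H(Z|\Gamma,V)-\E\big[-\log\big(p(X|V)+2^{-\ell}\big)\big]\le1.
\end{equation}
Consequently $H(Z|\Gamma,V)$ is within $1$ of $\E\min\{\ell,-\log p(X|V)\}$.
\end{lem}
\begin{proof}
For fixed $(x,v)$, the mean over $\Gamma$ of $p_{Z|\Gamma,V}(\Gamma(x)|\Gamma,v)$ is at most $p(x|v)+2^{-\ell}$. Jensen's inequality gives the left inequality. For the right one, apply Gibbs' inequality with the pmf $\frac12(p(z|\gamma,v)+2^{-\ell})$ and use $p(Z|\Gamma,V)\ge p(X|V)$.
\end{proof}

\section{Main Results}\label{sec:main}

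\begin{thm}\label{thm:harm}
For every $K\ge2$,
\[
\sup_W\frac{\M_\A(W)}{\MI(W)}=\Hn_K,\qquad\qquad\sup_W\frac{\M_\A(W)}{\MII(W)}=\Hn_{K-1}.
\]
\end{thm}
\begin{proof}
The upper bounds are proved in Section~\ref{sec:up1} and the lower bounds in Section~\ref{sec:low1}.
\end{proof}

\begin{thm}\label{thm:cap}
The capacity region of $W_{c,\lambda}$ is the set of nonnegative rates with
\begin{equation}\label{eq:cap}
\sum_{k\in T}R_k\le c(\A_T)\quad\text{for all }T\subseteq\K.
\end{equation}
Exhaustive splitting attains it with independent auxiliaries and no binning. If $c_S>0$ for all $S$ and $\lambda$ is large enough, then $\M_\F(W_{c,\lambda})$ is strictly below the sum capacity $C$ for every layer family $\F\ne\A$.
\end{thm}
\begin{proof}
This is proved in Section~\ref{sec:cap}.
\end{proof}

To measure the value of a limited number of layers, define
\[
\rho(K,L)\triangleq\sup_W\frac{\M_\A(W)}{\max\{\M_\F(W):\F\text{ has at most $L$ common layers}\}}.
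\]
The family in the denominator may depend on the channel.

\begin{thm}\label{thm:layers}
Let $K\to\infty$, let $L=L(K)\ge1$, and put $D\triangleq\ln L/\ln K$.
\begin{enumerate}
\item[(a)] If $D$ is bounded, then $\rho(K,L)=\Theta(\ln K)$. If $D\to0$, then $\rho(K,L)\sim\ln K$.
\item[(b)] If $D\to\infty$ and $\ln D=o(\ln K)$, then $\rho(K,L)\sim\ln K/\ln D$.
\item[(c)] If $\ln L=K^{\alpha+o(1)}$, where $0<\alpha<1$ and $1/\alpha$ is not an integer, then $\rho(K,L)\to\lceil1/\alpha\rceil$.
\item[(d)] If $\ln L=o(K)$, then $\liminf\rho(K,L)\ge2$.
\item[(e)] If $\rho(K,L)\to1$, then $L\ge2^{K-o(K)}$.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bounds are proved in Section~\ref{sec:up2} and the lower bounds in Section~\ref{sec:low2}.
\end{proof}

The lower bounds rest on one lemma. An \emph{$\F$-pattern} declares some links $S\in\A$ to be \emph{used}. It gives each used link a layer $B(S)\in\F$ and a nonempty set $N(S)\subseteq S\cap B(S)$, subject to
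\begin{equation}\label{eq:pattern}
N(S)\subseteq B(S')\quad\text{whenever $S\subsetneq S'$ are both used.}
\end{equation}
Informally, $B(S)$ is the layer sent over link $S$, and $N(S)$ is the set of receivers that profit from that link. Condition \eqref{eq:pattern} says that they must decode the layer on every link that interferes with it. The \emph{value} of the pattern is $\sum_{S\text{ used}}c_S|N(S)|/|B(S)|$. Let $v_\F(c)$ be the largest value.

\begin{lem}[Pattern Lemma]\label{lem:pattern}
For all $K$, $c$ and $\F$,
\[
\limsup_{\lambda\to\infty}\M_\F(W_{c,\lambda})\le v_\F(c).
\]
\end{lem}
\begin{proof}
This is proved in Appendix~\ref{app:pattern}.
\end{proof}

We work with \eqref{eq:cover} and \eqref{eq:pack}, and not with the closed form derived in~\cite{TXW}, because that closed form is too large.

\begin{thm}\label{thm:closed}
For every $K\ge3$ there is a DM-BC for which the region in~\cite[Theorem~1]{TXW} contains a rate tuple outside the capacity region.
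\end{thm}
\begin{proof}
This is proved in Section~\ref{sec:closed}.
\end{proof}

\begin{rem}[Scope of the comparison]\label{rem:scope}
Since Theorem~\ref{thm:cap} needs no binning, Theorem~\ref{thm:harm} is unchanged if $\M_\A$ is defined by the level-by-level covering conditions of~\cite{TXW}. Two further facts are proved at the end of Appendix~\ref{app:pattern}.
\begin{itemize}
\item For each fixed $n$, Lemma~\ref{lem:pattern} also holds for the $n$-letter sum rate $\frac1n\M_\F(W_{c,\lambda}^{\otimes n})$. Thus no fixed number of letters replaces the missing layers.
\item The logarithmic upper bound is specific to the sum rate. For weighted sum rates, the gain over coding without splitting can be arbitrarily close to $K$.
\end{itemize}
\end{rem}

\section{Upper Bounds for Theorems~\ref{thm:harm} and~\ref{thm:layers}}

We first reduce exhaustive splitting to one or two levels, and then to layers of bounded size.

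\subsection{Coding with one or two levels}\label{sec:up1}

Fix a profile $h$ on $\A$, and write $V_T\triangleq U(\A_T)$ and $V_k\triangleq U(\A_k)$. For $k\notin P$ define
\[
\varphi(k,P)\triangleq H(V_k|V_P,Q)-H(V_k|U(\A_k\cap\A_P),Y_k,Q).
\]
For an ordering $\pi_1,\dots,\pi_K$ of the receivers let $P_t=\{\pi_1,\dots,\pi_t\}$. As in~\cite{TXW}, the collections $\A_{\pi_t}\setminus\A_{P_{t-1}}$ partition $\A$. Applying \eqref{eq:prof} to each of them, and the chain rule to $H(U(\A)|Q)$, gives
\begin{equation}\label{eq:order}
h(\A)\le\sum_{t=1}^K\varphi(\pi_t,P_{t-1}).
\end{equation}

\subsubsection{No splitting}
For $T\subseteq\K$ let $G=\{S:|S\cap T|\ge2\}$ and $Q'=(Q,U(G))$. Evaluate \eqref{eq:MI} with time-sharing variable $Q'$, auxiliaries $V_k$ for $k\in T$, and constants otherwise. For each $k\in T$ we have $\A_k\cap\A_{T-k}\subseteq G\subseteq\A_{T-k}$. The second inclusion and the chain rule give $H(V_T|Q')\ge\sum_{k\in T}H(V_k|V_{T-k},Q)$. Together with the first inclusion this yields
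\begin{equation}\label{eq:subset}
\MI\ge H(V_T|Q')-\sum_{k\in T}H(V_k|Y_k,Q')\ge\sum_{k\in T}\varphi(k,T-k).
\end{equation}
Now take the ordering uniformly at random. Given $P_t$, the receiver $\pi_t$ is uniform in $P_t$. By \eqref{eq:subset}, the $t$-th term of \eqref{eq:order} has mean at most $\MI/t$. Hence $h(\A)\le\Hn_K\MI$, and Lemma~\ref{lem:normal} gives $\M_\A\le\Hn_K\MI$.

\subsubsection{Two levels}
Evaluate \eqref{eq:MII} with cloud center $V_0=(U_S:|S|\ge2)$ and satellites $V_k$. Let receiver $z$ minimize $I(V_0;Y_z|Q)$. As above,
\[
H(V_\K|V_0,Q)\ge H(V_z|V_0,Q)+\sum_{k\ne z}H(V_k|V_{\K-k},Q).
\]
The terms of receiver $z$ add up to $I(V_0,V_z;Y_z|Q)\ge\varphi(z,\emptyset)$. Therefore
\begin{equation}\label{eq:cloud}
\MII\ge\varphi(z,\emptyset)+\sum_{k\ne z}\varphi(k,\K-k).
\end{equation}
Order the other $n=K-1$ receivers uniformly at random, and put
\[
\alpha_t=\E\varphi(\pi_t,P_{t-1}),\qquad\beta_t=\E\varphi(\pi_t,P_{t-1}+z),\qquad\omega_t=\E\varphi(z,P_t).
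\]
Since $\MI\le\MII$, inequality \eqref{eq:subset} gives $t\alpha_t\le\MII$ and $t\beta_t+\omega_t\le\MII$. Inequality \eqref{eq:cloud} gives $n\beta_n+\omega_0\le\MII$. Insert $z$ after the first $j$ receivers, where $j$ is uniform on $\{0,\dots,n-1\}$. Averaging \eqref{eq:order},
\[
h(\A)\le\sum_{t=1}^n\Big(1-\frac tn\Big)\alpha_t+\frac1n\Big[\sum_{t=1}^{n-1}(t\beta_t+\omega_t)+n\beta_n+\omega_0\Big]\le(\Hn_n-1)\MII+\MII.
\]
Thus $\M_\A\le\Hn_{K-1}\MII$.

\subsection{Coding with layers of size at most $d$}\label{sec:up2}

\begin{lem}\label{lem:small}
Let $2\le q\le d$ be integers and let $\F=\{S\in\A:|S|\le d\}$. On every channel,
\[
\Big(1-\frac q{d+1}\Big)\M_\A\le\Big\lceil\frac{\ln K}{\ln q}\Big\rceil\M_\F.
\]
\end{lem}
\begin{proof}
Fix a nonnegative profile $h$ on $\A$. For $T\subseteq\K$ let $G_T=\{S:|S\cap T|>d\}$, and let $G\supseteq G_T$ be an up-set with $h(G)=\hat h(G_T)$. Lemmas~\ref{lem:merge} and~\ref{lem:normal} give
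\begin{equation}\label{eq:freeze}
\M_\F\ge h(G\cup\A_T)-h(G)\ge\hat h(\A_T)-\hat h(G_T).
\end{equation}
For $P\subseteq T$ put $g(\cdot)=\hat h(\cdot\cup\A_P)-\hat h(\A_P)$. Every $S\in G_T\setminus\A_P$ lies in at least $d+1$ of the collections $\A_k$, $k\in T\setminus P$. The increments of $g$ along $G_T\setminus\A_P$ are nonnegative, so the greedy property gives the Shearer-type bound $(d+1)g(G_T)\le\sum_{k\in T\setminus P}g(\A_k)$. Hence
\begin{equation}\label{eq:shearer}
\hat h(G_T)\le\hat h(\A_P)+\frac1{d+1}\sum_{k\in T\setminus P}\big[\hat h(\A_{P+k})-\hat h(\A_P)\big].
\end{equation}
Let $a_t$ be the mean of $\hat h(\A_T)$ over $|T|=t$. The function $T\mapsto\hat h(\A_T)$ is nondecreasing and submodular. So $a_t$ is nondecreasing and concave, with $a_0=0$ and $a_K=h(\A)$. Averaging \eqref{eq:freeze} and \eqref{eq:shearer} over $P\subset T$ of sizes $i<t$ gives
\begin{equation}\label{eq:window}
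\M_\F\ge a_t-a_i-\frac{t-i}{d+1}(a_{i+1}-a_i).
\end{equation}
Put $t_0=0$, $t_j=\min\{K,q+\dots+q^j\}$ and $\Delta_j=a_{t_j}-a_{t_{j-1}}$. The least $m$ with $t_m=K$ is at most $\lceil\ln K/\ln q\rceil$. Since $t_1\le d$, \eqref{eq:freeze} gives $\M_\F\ge\Delta_1$. For $2\le j\le m$ take $(i,t)=(t_{j-1},t_j)$ in \eqref{eq:window}. Then $t-i\le q^j$, and $a_{i+1}-a_i\le\Delta_{j-1}/q^{j-1}$ by concavity. Thus $\M_\F\ge\Delta_j-\frac q{d+1}\Delta_{j-1}$. Adding these $m$ inequalities proves the lemma.
\end{proof}

The upper bounds in Theorem~\ref{thm:layers}(a) follow from $\rho(K,L)\le\Hn_K$. For (b) and (c), take $d=\lfloor D\rfloor$ and $q=\lfloor d/\ln d\rfloor$ in Lemma~\ref{lem:small}. The family has at most $K^d\le L$ members, $q/(d+1)\to0$, and $\ln q\sim\ln D$. In case (b) the bound is asymptotic to $\ln K/\ln D$. In case (c), $\ln K/\ln q$ tends to the noninteger $1/\alpha$, so the bound tends to $\lceil1/\alpha\rceil$.

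\section{Extremal Channels for Theorems~\ref{thm:harm}--\ref{thm:layers}}

We first illustrate the construction for two receivers, and then treat general $K$.

\subsection{The 2-receiver channel}

Take $c_1=c_2=c_{12}=\frac12$. Both receivers can decode an erasure code of rate $\frac12$ on $X_{12}$, cancel it, and then decode rate $\frac12$ each on their own links. The sum rate is $\frac32$. Without a common layer, a pattern that uses link $\{1,2\}$ gives it to a single receiver. By \eqref{eq:pattern}, the private link of the other receiver is then unused. So every pattern has value at most $1$, and Lemma~\ref{lem:pattern} shows that the gain approaches $\frac32$.

\subsection{Capacity region and necessity of every layer}\label{sec:cap}

Given the selection and the matrices, the outputs of the receivers in $T$ have entropy at most $\sum_{S\in\A_T}(c_S/\ell_S)\ell_S$. So \eqref{eq:cap} follows from the cut-set bound.

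Conversely, suppose that \eqref{eq:cap} holds. By the max-flow min-cut theorem, the rates can be split so that $\bar R_S\le c_S$ for all $S$. Send the submessages of layer $S$ with an erasure code on $X_S$. Receiver $k$ decodes the layers in $\A_k$ in order of decreasing size. When it reaches $S$, it knows $X^n_{S'}$ for all $S'\supsetneq S$. It therefore sees $X_S$ through an erasure channel of capacity $c_S$, and \eqref{eq:cap} is the capacity region.

These rates satisfy \eqref{eq:cover} and \eqref{eq:pack} with independent uniform $U_S=X_S$ and $r_S=0$. Indeed, given $\Gamma_S$ and $X(A)$ for an up-set $A$, the word $Z_S$ is determined if $S\in A$ and uniform otherwise. So the right side of \eqref{eq:pack} is $c(\A_k\setminus A)$.

Now let all $c_S$ be positive, and suppose that an $\F$-pattern has value $C$. Then every link is used and $N(S)=B(S)\subseteq S$. Since $N(\{k\})=\{k\}$, condition \eqref{eq:pattern} forces $B(S)=S$ for all $S$, so $\F=\A$. There are finitely many families and patterns, and Lemma~\ref{lem:pattern} completes the proof of Theorem~\ref{thm:cap}.

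\subsection{Harmonic weights}\label{sec:low1}

For $n\le K$ let
\begin{equation}\label{eq:weights}
c_S=\frac1{s\binom Ks}\ \text{ if }|S|=s\le n,\qquad c_S=0\ \text{ otherwise.}
\end{equation}
Then $C=\Hn_n$. Fix a pattern and order the receivers uniformly at random. Call $s\le n$ a \emph{hit} if $P_s$ is used and $\pi_s\in N(P_s)$. Given a used set $P_s$, this has probability $|N(P_s)|/s$. Let $s_1<s_2<\cdots$ be the hits and put $B_i=B(P_{s_i})$. Then
\begin{equation}\label{eq:hits}
\text{the value of the pattern is }\ \E\sum_i\frac1{|B_i|},\qquad\text{and}\qquad|B_i\cap P_n|\ge i.
\end{equation}
The inequality holds because $B_i$ contains $\pi_{s_1},\dots,\pi_{s_i}$ by \eqref{eq:pattern}.

If $\F$ has only singletons, there is at most one hit, so $v_\F(c)\le1$. Taking $n=K$, Theorem~\ref{thm:cap} and Lemma~\ref{lem:pattern} give $\sup\M_\A/\MI\ge\Hn_K$.

For the second ratio, put the same weights for $K-1$ receivers on the subsets of $\{1,\dots,K-1\}$, and put weight zero on the links containing $K$. Ordering the first $K-1$ receivers shows again that $\limsup_\lambda\MI\le1$, while $C=\Hn_{K-1}$. Since $Y_K$ is constant, \eqref{eq:prof2} gives $h(\F_K)\le0$ for every profile on the two-level family $\F$. Lemma~\ref{lem:merge} with $G=\F_K=\{\{K\},\K\}$ and $T=\K$ then gives $\MII\le\MI$. This completes the proof of Theorem~\ref{thm:harm}.

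\subsection{Families with at most $L$ common layers}\label{sec:low2}

By Theorem~\ref{thm:cap} and Lemma~\ref{lem:pattern}, $\rho(K,L)\ge C/\max_\F v_\F(c)$ for every $c$. Here and below $\F$ has at most $L$ common layers, and all estimates are uniform in $\F$ and in the pattern.

Given $\theta>0$ and an integer $d\ge1$, call a set $S$ \emph{good} if $|B\cap S|\le\max\{d,\theta|B|\}$ for all $B\in\F$. If $S$ is a uniform $n$-subset of $\K$ and $en\le\theta K$, then
\begin{equation}\label{eq:good}
P\{S\text{ is not good}\}\le L\Big(\frac{en}{\theta K}\Big)^{d+1}.
\end{equation}
To see this, let $j$ be the least integer above $\max\{d,\theta|B|\}$. Then $P\{|B\cap S|\ge j\}\le\binom{|B|}j(n/K)^j\le(en/\theta K)^j$, and singletons $B$ never violate the condition. For fixed $\gamma\in(0,1)$ and $n\le K^{1-\gamma}$, the choice
\begin{equation}\label{eq:param}
\theta=eK^{-\gamma/2},\qquad d=\max\{1,\lceil2D/\gamma\rceil\}
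\end{equation}
makes \eqref{eq:good} at most $K^{-\gamma/2}$.

\subsubsection{Parts (a) and (b)}
Use \eqref{eq:weights} with $n=\lfloor K^{1-\gamma}\rfloor$, and use \eqref{eq:param}. By \eqref{eq:hits} we always have $|B_i|\ge i$. If $P_n$ is good and $i>d$, then $|B_i|\ge i/\theta$. Hence
\[
v_\F(c)\le\Hn_d+(\theta+K^{-\gamma/2})\Hn_n=\Hn_d+o(1),
\]
and $\rho(K,L)\ge(1-\gamma-o(1))\ln K/\Hn_d$. If $D$ is bounded, so is $d$. If $D\to0$, then $d=1$ for large $K$. If $D\to\infty$, then $\Hn_d\sim\ln D$. Since $\gamma$ is arbitrary, both parts follow.

\subsubsection{Part (c)}
Let $m=\lceil1/\alpha\rceil$ and choose $\beta$ with $\alpha<\beta<1/(m-1)$. Put $b=\lfloor K^\beta\rfloor$ and $\gamma=1-(m-1)\beta$, and use \eqref{eq:param}, so that $d=K^{\alpha+o(1)}$. For $1\le j\le m$, \emph{level} $j$ consists of the sets of size $b^{j-1}$. Spread weight $1$ uniformly over each level, so $C=m$. We show that every pattern has value at most $1+o(1)$.

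Let $j$ be the first level in which the fraction $\mu$ of used links is at least $1/\ln K$. If there is no such level, the value is $o(1)$. Otherwise the levels up to $j$ contribute at most $1+o(1)$. Take a uniform set $S'$ in a later level, and choose in it $b$ disjoint blocks of size $s=b^{j-1}$ uniformly at random. Let $\xi$ count the used blocks, so that $\E\xi=b\mu$.

Any two blocks form a uniform edge of the Kneser graph of disjoint $s$-subsets of $\K$. For $K>2s$, the normalized adjacency operator of this graph has norm $s/(K-s)$ on functions of mean zero~\cite{Lovasz}. This is at most $1/b$ for large $K$. Hence $\mathrm{Var}\,\xi\le b\mu+b^2\mu/b=2b\mu$. By Chebyshev's inequality, $\xi\ge b\mu/2>d$ with probability $1-o(1)$.

If $S'$ is used, then \eqref{eq:pattern} gives $|B(S')\cap S'|\ge\xi$. If also $\xi>d$ and $S'$ is good, then $|N(S')|\le|B(S')\cap S'|\le\theta|B(S')|$. So each later level contributes $o(1)$, as required.

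\subsubsection{Parts (d) and (e)}
Spread weight $1$ uniformly over the singletons and weight $1$ uniformly over the $n$-subsets, so $C=2$. Let $J$ be the set of $k$ for which $\{k\}$ is used. The singletons contribute at most $|J|/K$, and every used $n$-subset satisfies $B(S)\supseteq J\cap S$.

For (d), fix $\theta\in(0,1)$ and put $n=\lfloor\theta K/e^2\rfloor$ and $d=\lfloor\theta n/2\rfloor$. Then \eqref{eq:good} is at most $Le^{-d}=o(1)$. If $|J|<\theta K$, the value is at most $1+\theta$. Otherwise $|J\cap S|$ has mean at least $\theta n$ and variance at most $n$, so it exceeds $d$ with probability $1-o(1)$. As in part (c), the $n$-subsets then contribute at most $\theta+o(1)$. Thus $\liminf\rho\ge2/(1+\theta)$ for every $\theta$.

For (e), put $n=\lfloor K/2\rfloor$ and fix $\delta\in(0,1/6)$. If $\rho\to1$, then for large $K$ some $\F$ has a pattern of value at least $2-\delta$. Hence $|J|\ge(1-\delta)K$. By Markov's inequality, at least half of the $n$-subsets are used and satisfy $|N(S)|\ge(1-2\delta)|B(S)|$. For these sets, $|B(S)\setminus S|\le2\delta K$ and $|S\setminus B(S)|\le\delta K$. Counting the sets within Hamming distance $3\delta K$ of $\F$ gives
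\[
(L+K)\,2^{KH_b(3\delta)}\ge\frac12\binom Kn,
\]
where $H_b$ is the binary entropy function. Letting $\delta\to0$ completes the proof of Theorem~\ref{thm:layers}.

\section{Counterexample for Theorem~\ref{thm:closed}}\label{sec:closed}

It suffices to treat $K=3$. For larger $K$, add receivers with constant outputs and take all new auxiliaries constant. Let the input be $(X_1,X_2,X_3,X_{12},X_{13},X_{23})$, with each component in $\{0,1\}^m$. Put $O_1=(X_{12},X_{13})$, $O_2=(X_{12},X_{23})$ and $O_3=(X_{13},X_{23})$. Receiver $k$ observes
\[
Y_k=(\Gamma_k,Z_k),\qquad Z_k=\Gamma_k\cdot(X_k,O_k),
\]
where $\Gamma_k$ is a fresh uniform binary $2m\times3m$ matrix.

Take independent uniform $U_S=X_S$ and constant $U_{123}$. For independent auxiliaries, the constraints of~\cite[Theorem~1]{TXW} read
\[
\sum_{t=1}^jR_{\pi_t}\le\sum_{t=1}^jI\big(U(\A_{\pi_t});Y_{\pi_t}\,\big|\,U(\A_{\pi_t}\cap\A_{P_{t-1}})\big)
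\]
for all orderings and $j=1,2,3$. In the three successive terms, the receiver's input has $3m$, $2m$ and $m$ unknown bits. By Lemma~\ref{lem:hash}, the terms are at least $2m-1$, $2m-1$ and $m-1$. So that region contains the symmetric point with sum rate $5m-3$.

We now bound the sum capacity, by an argument of the aligned-images type~\cite{DJ}. Whenever $\Gamma_k$ is independent of $(X,V)$, \eqref{eq:hash} and Gibbs' inequality give
\[
H(Z_k|\Gamma_k,V)\ge\E\big[-\log\big(p(O_k|V)+2^{-2m}\big)\big]\ge H(O_k|V)-1,
\]
since $O_k$ takes $2^{2m}$ values. For a code of length $n$, apply this at time $i$ with $V=(M_k,Z_k^{i-1},O_{k,i+1}^n,(\Gamma_{k,j})_{j\ne i})$. The resulting inequalities telescope to $H(Z_k^n|\Gamma_k^n,M_k)\ge H(O_k^n|M_k)-n$. With $J_k=I(M_k;O_k^n)$ we obtain
\[
I(M_k;Y_k^n)\le(2m+1)n-H(O_k^n)+J_k,\qquad
I(M_k;Y_k^n)\le I(M_k;X_k^n,O_k^n)\le mn+J_k.
\]
Independence of the messages and Han's inequality give
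\[
\sum_kJ_k\le H(X_{12}^n,X_{13}^n,X_{23}^n)\le\frac12\sum_kH(O_k^n).
\]
Adding the six bounds on $I(M_k;Y_k^n)$ and using Fano's inequality, the sum capacity is at most $(9m+3)/2$. For $m=10$ this is $46.5$, whereas $5m-3=47$. This proves Theorem~\ref{thm:closed}.

The cause is the elimination step of~\cite{TXW}, which adds packing constraints only along partitions of the layers. Fractional covers also matter. Here, half the sum of the constraints \eqref{eq:pack} on $\{\{k\}\}$ and on $\A_k$, $k=1,2,3$, limits the scheme with these auxiliaries to $9m/2$.

\section{Conclusion}

Exhaustive message splitting improves the single-letter sum rate of Marton's coding by a factor of at most $\Hn_K$ over coding without splitting, and at most $\Hn_{K-1}$ over two-level coding. Both factors are sharp on channels whose capacity the scheme attains. The exponential size of the scheme is necessary, since a worst-case loss factor of $1+o(1)$ requires $2^{K-o(K)}$ layers. We have not determined the leading constant of $\rho(K,L)$ for general polynomial $L$, its limit for $L=2^{\beta K}$ with $0<\beta<1$, or the corresponding tradeoff for weighted sum rates.

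\appendices
\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

Put $f_S=H(U_S|U(S^+),Q)-\bar R_S-r_S$. Then \eqref{eq:pack} becomes \eqref{eq:prof}, while \eqref{eq:cover} and $r_S\ge0$ become
\begin{equation}\label{eq:equiv}
\bar R(G)\le h(G)\ \text{ for all up-sets }G,\qquad\bar R_S\le\delta_S\triangleq h(S^++S)-h(S^+).
\end{equation}
So every point of $\mathcal R_\F$ gives a nonnegative profile with $\sum_kR_k\le h(\F)$. Conversely, let $h$ be any profile. We modify it without decreasing $h(\F)$, and then find $\bar R_S\ge0$ satisfying \eqref{eq:equiv} with $\bar R(\F)=h(\F)$. Giving each $\bar R_S$ to one member of $S$ completes the proof.

First apply Lemma~\ref{lem:merge} with $T=\K$, $\F'=\F$ and an up-set $G$ minimizing $h$. Since $h(G)\le0$, we may assume that $h$ is nonnegative.

Next we make every $\delta_S$ nonnegative, treating the sets in order of increasing size. Suppose that $\delta_S=-z<0$. Then $S^+\ne\emptyset$, because $h$ is nonnegative. Take an integer $m\ge z$, and append to $Q$ an independent coin with success probability $z/m$. Append an $m$-bit word to each $U_{S'}$, $S'\in S^+$. On success these words are uniform subject to having sum zero, and otherwise they are all zero. They are independent of all the old RVs. Increase $f_{S'}$ by $z$ for each $S'\in S^+$, and decrease $f_S$ by $z$. The right side of \eqref{eq:prof2} is unchanged, and
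\[
h'(G)=h(G)-z\chi(G),\qquad\chi(G)\triangleq\mathbf 1\{S^+\subseteq G\}-\mathbf 1\{S\in G\}.
\]
On up-sets $\chi$ is $0$ or $1$, and $\chi(\F)=0$. If $\chi(G)=1$, then $G+S$ is an up-set, and submodularity gives
\begin{equation}\label{eq:dummy}
h'(G)=h(G)+\delta_S\ge h(G+S)\ge0.
\end{equation}
The left side of \eqref{eq:prof2} can increase only if $\chi(A)=1$ and $\chi(\F_k)=0$, which forces $S\in\F_k$. In that case \eqref{eq:dummy} gives
\[
h'(\F_k)-h'(A)\le h(\F_k)-h(A+S)\le I(U(\F_k);Y_k|U(A+S),Q)\le I(U(\F_k);Y_k|U(A),Q).
\]
So $h'$ is a nonnegative profile with $\delta'_S=0$. The only other numbers $\delta_{S'}$ that can change have $S'\in S^+$, and these are treated later.

Finally, let $\bar R_S\ge0$ be the increments of $\hat h$ along $\prec$. The greedy property gives $\bar R(G)\le\hat h(G)\le h(G)$ on up-sets, and $\bar R(\F)=h(\F)$. Let the up-set $G\supseteq\F^{\prec S}$ attain $\hat h(\F^{\prec S})$. It contains $S^+$. If $S\in G$, then $\bar R_S=0\le\delta_S$. Otherwise $\bar R_S\le h(G+S)-h(G)\le\delta_S$. Thus \eqref{eq:equiv} holds.

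\section{Proof of Pattern Lemma~\ref{lem:pattern}}\label{app:pattern}

For $B\in\F_k$ put
\[
A_{k,B}\triangleq\F_k\cap\F^{\prec B},\qquad I_{k,B}\triangleq I(U_B;Y_k|U(A_{k,B}),Q).
\]
Fix a nonnegative profile $h$ for $W_{c,\lambda}$. Let $x_B=h(\F^{\prec B}+B)-h(\F^{\prec B})$ and $x_{k,B}=h(A_{k,B}+B)-h(A_{k,B})$. Submodularity gives $x_B\le x_{k,B}$ for each $k\in B$. By \eqref{eq:prof2}, every tail sum of $(x_{k,B})_{B\in\F_k}$ in the order $\prec$ is at most the same tail sum of $(I_{k,B})_{B\in\F_k}$. The weights $1/|B|$ are positive and nondecreasing in this order. Summation by parts therefore gives
\begin{equation}\label{eq:level}
h(\F)=\sum_Bx_B\le\sum_k\sum_{B\in\F_k}\frac{x_{k,B}}{|B|}\le\sum_k\sum_{B\in\F_k}\frac{I_{k,B}}{|B|}.
\end{equation}

The auxiliaries are also nearly independent. Indeed, \eqref{eq:prof2} gives $h(\F_k)\le I(X;Y_k|Q)\le C$. By nonnegativity and submodularity, both $h(A\cap A')$ and $h(A\cup A')$ are at most $h(A)+h(A')$ for up-sets $A,A'$. Every up-set satisfies $G=\bigcup_{S\in G}\bigcap_{k\in S}\F_k$, so $h(G)\le2^KKC$. Hence, for all up-sets $A,A'$,
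\begin{equation}\label{eq:eta}
I(U(A);U(A')|U(A\cap A'),Q)\le\eta
\end{equation}
with $\eta=2^{K+1}KC$, since the left side equals $h(A)+h(A')-h(A\cap A')-h(A\cup A')$. Note that $\eta$ does not depend on $\lambda$.

By Lemma~\ref{lem:normal} and \eqref{eq:level}, it suffices to prove the following claim and take $w_{k,B}=1/|B|$.

\emph{Claim.} Fix $K$, $c$, $\F$, $\eta$ and weights $w_{k,B}\in[0,1]$. As $\lambda\to\infty$, uniformly over all pmfs satisfying \eqref{eq:eta},
\begin{equation}\label{eq:claim}
\sum_k\sum_{B\in\F_k}w_{k,B}I_{k,B}\le\max_{\F\text{-patterns}}\ \sum_{S\text{ used}}c_S\sum_{k\in N(S)}w_{k,B(S)}+o(1).
\end{equation}

\emph{Step 1: Passing to individual outcomes.}
Let $\bar X_S=(X_{S'}:S'\supseteq S)$. For an up-set $A$ define the RVs
\[
\imath_S(A)\triangleq-\log p(\bar X_S|U(A),Q),\qquad\sigma_S(A)\triangleq\psi_S(\imath_S(A)),
\]
where $\psi_S(x)=\min\{1,x/\ell_S\}$ for real $x$. For $k\in S\cap B$ put
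\[
y(S,k,B)\triangleq\sigma_S(A_{k,B})-\sigma_S(A_{k,B}+B)\in[-1,1].
\]
The map $\bar X_S\mapsto Z_S$ in \eqref{eq:channel} satisfies the hypothesis of Lemma~\ref{lem:hash}. So $H(Z_S|\Gamma_S,U(A),Q)$ is within $1$ of $\ell_S\E\sigma_S(A)$, and
\begin{equation}\label{eq:Iy}
I_{k,B}=\sum_{S\ni k}\frac{c_S}{\ell_S}I(U_B;Z_S|\Gamma_S,U(A_{k,B}),Q)\le\sum_{S\ni k}c_S\,\E y(S,k,B)+\frac{2C}\lambda.
\end{equation}

\emph{Step 2: A likely event.}
Let $\tau=\sqrt\lambda$ and $\epsilon=\tau/\lambda$. Let $\mathcal E$ be the event that, for all links $S$ and all up-sets $A,A'$,
\begin{align}
\imath_S(A')&\le\imath_S(A)+\tau\quad\text{if }A\subseteq A',\label{eq:mono}\\
\imath_S(A\cap A')+\imath_S(A\cup A')&\le\imath_S(A)+\imath_S(A')+2\tau.\label{eq:sub}
\end{align}
A conditional information density $i$ with mean $I$ satisfies $\E2^{-i}\le1$. Hence $P\{i<-t\}\le2^{-t}$, the negative part of $i$ has mean less than $2$, and $P\{i>\tau\}\le(I+2)/\tau$. For $A\subseteq A'$, the difference $\imath_S(A)-\imath_S(A')$ is such a density. For general $A,A'$,
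\begin{align*}
&\imath_S(A)+\imath_S(A')-\imath_S(A\cap A')-\imath_S(A\cup A')\\
&\qquad=i\big(U(A);U(A')|U(A\cap A'),\bar X_S,Q\big)-i\big(U(A);U(A')|U(A\cap A'),Q\big),
\end{align*}
and the last density has mean at most $\eta$. The number of conditions depends only on $K$, so $P(\mathcal E)\to1$ uniformly.

Fix an outcome in $\mathcal E$. If $A\subseteq A'$ and $A+B$ are up-sets and $B\notin A'$, then \eqref{eq:sub} for $A+B$ and $A'$ gives
\begin{equation}\label{eq:drop}
\imath_S(A)-\imath_S(A+B)\le\imath_S(A')-\imath_S(A'+B)+2\tau.
\end{equation}

\emph{Step 3: The layers share each link.}
Let $y(S,B)$ be the positive part of $\sigma_S(\F^{\prec B})-\sigma_S(\F^{\prec B}+B)$. We show that
\begin{equation}\label{eq:share}
\sum_{B\in\F}y(S,B)\le1+2^K\epsilon,\qquad y(S,k,B)\le y(S,B)+3\epsilon.
\end{equation}
The first inequality follows by telescoping and \eqref{eq:mono}. For the second, take $A=A_{k,B}$ and $A'=\F^{\prec B}$. Put $a=\imath_S(A+B)$, $a'=\imath_S(A'+B)$ and $\Delta=\max\{0,\imath_S(A')-a'\}$. The function $g(x)=\psi_S(x+\Delta)-\psi_S(x)$ is nonincreasing and $1/\ell_S$-Lipschitz, and $g(a')=y(S,B)$. By \eqref{eq:drop}, $y(S,k,B)\le g(a)+2\epsilon$. By \eqref{eq:mono}, $a\ge a'-\tau$, so $g(a)\le g(a')+\epsilon$.

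\emph{Step 4: Interference forces the pattern condition.}
Call $(S,k,B)$ \emph{active} if $y(S,k,B)>4\epsilon$. Suppose that $(S,k,B)$ and $(S',k',B')$ are active and $S\subsetneq S'$. We show that $k\in B'$.

Put $A_0=A_{k,B}+B\subseteq\F_k$. Activity of the first triple gives $\sigma_S(A_0)<1$. Since $\bar X_{S'}$ is part of $\bar X_S$, we get $\imath_{S'}(A_0)\le\imath_S(A_0)<\ell_S$. If $k\notin B'$, then $B'\notin A_0$. So \eqref{eq:drop} applies to $B'$ with $A=A_{k',B'}$ and $A'=A\cup A_0$. Together with \eqref{eq:mono} and $\imath_{S'}\ge0$ it gives
\[
\imath_{S'}(A)-\imath_{S'}(A+B')\le\imath_{S'}(A')+2\tau\le\ell_S+3\tau.
\]
Then $y(S',k',B')\le(\ell_S+3\tau)/\ell_{S'}\le1/\lambda+3\epsilon\le4\epsilon$, a contradiction.

\emph{Step 5: Extracting a pattern.}
Let $N(S,B)$ be the set of $k$ for which $(S,k,B)$ is active. Declare $S$ used if some $N(S,B)$ is nonempty. Among these $B$, let $B(S)$ maximize $\sum_{k\in N(S,B)}w_{k,B}$, and put $N(S)=N(S,B(S))$. By Step 4 this is an $\F$-pattern. Inactive triples contribute $O(\epsilon)$, so \eqref{eq:share} gives, for each $S$,
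\[
\sum_B\sum_{k\in S\cap B}w_{k,B}\,y(S,k,B)\le\sum_By(S,B)\sum_{k\in N(S,B)}w_{k,B}+O(\epsilon)\le\sum_{k\in N(S)}w_{k,B(S)}+O(\epsilon).
\]
The last sum is empty for unused $S$, and the constants depend only on $K$. Multiply by $c_S$, sum over $S$ and take expectations. Outcomes outside $\mathcal E$ contribute $o(1)$ because $|y|\le1$. With \eqref{eq:Iy} this proves the claim and the lemma.

\emph{Proof of the two facts in Remark~\ref{rem:scope}.}
For $W_{c,\lambda}^{\otimes n}$, inequality \eqref{eq:level} holds with $Y_k^n$ in place of $Y_k$, and \eqref{eq:eta} holds with $n\eta$. Condition on the links that receiver $k$ observes. The cases with at least two unerased uses carry at most $n^2C^2/\lambda$ bits on average. So the $n$-letter $I_{k,B}$ is at most the sum of its $n$ single-letter versions plus $o(1)$, and \eqref{eq:claim} applies to each of them.

For weighted sums, take $b>1$ and give weight $b^j$ to link $\{j,\dots,K\}$ for $1\le j\le K$, and weight zero to all other links. Exhaustive splitting attains $R_k=b^k$, for which $\sum_kb^{-k}R_k=K$. Without splitting, $R_k\le h(\{\{k\}\})\le I_{k,\{k\}}$. In a pattern, all used links of this chain have the same singleton $N(S)=\{k\}$, and hence have $j\le k$. So \eqref{eq:claim} with $w_{k,\{k\}}=b^{-k}$ gives $\sum_kb^{-k}R_k\le b/(b-1)+o(1)$. Let $\lambda\to\infty$ and then $b\to\infty$.

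\begin{thebibliography}{99}
\bibitem{Cover} T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, pp.~2--14, 1972.
\bibitem{Marton} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, pp.~306--311, 1979.
\bibitem{nit} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{GEA} A.~A. Gohari, A.~El Gamal, and V.~Anantharam, ``On Marton's inner bound for the general broadcast channel,'' arXiv:1006.5166, 2010.
\bibitem{PP} A.~Padakandla and S.~S. Pradhan, ``Achievable rate region for three user discrete broadcast channel based on coset codes,'' arXiv:1207.3146, 2012.
\bibitem{TXW} R.~Tang, S.~Xie, and Y.~Wu, ``On the achievable rate region of the $K$-receiver broadcast channels via exhaustive message splitting,'' arXiv:2010.00851, 2020.
\bibitem{RV} H.~Romero and M.~K. Varanasi, ``Rate splitting, superposition coding and binning for groupcasting over the broadcast channel: A general framework,'' arXiv:2011.04745, 2020.
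\bibitem{HLL} M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.
\bibitem{CWJ} Y.-C. Chan, J.~Wang, and S.~A. Jafar, ``Towards an extremal network theory -- Robust GDoF gain of transmitter cooperation over TIN,'' arXiv:1901.09885, 2019.
\bibitem{DFHS} E.~D. Demaine, U.~Feige, M.~Hajiaghayi, and M.~R. Salavatipour, ``Combination can be hard: Approximability of the unique coverage problem,'' \emph{SIAM J. Comput.}, vol.~38, no.~4, pp.~1464--1483, 2008.
\bibitem{Lubell} D.~Lubell, ``A short proof of Sperner's lemma,'' \emph{J. Combin. Theory}, vol.~1, p.~299, 1966.
\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp.~6760--6786, 2014.
\bibitem{ILL} R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. 21st ACM Symp. Theory of Computing}, 1989, pp.~12--24.
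\bibitem{Lovasz} L.~Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, pp.~1--7, 1979.
\bibitem{DJ} A.~G. Davoodi and S.~A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, pp.~5603--5618, 2016.
\end{thebibliography}

\end{document}
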